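\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{lemmaApp}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\wh}{\widehat}
\newcommand{\PX}{\mathtt{P}_X}
\newcommand{\SNR}{\mathsf{SNR}}
\DeclareMathOperator{\range}{range}

\title{A Short Analysis of the Two-Stage Approach to\\ Multivariate Linear Regression with Sparsely Mismatched Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When responses and predictors come from separate files, some of them may be paired incorrectly. For regression with $m$ responses, Slawski, Ben-David and Li absorb such mismatches into a row-sparse matrix that is estimated with a group lasso penalty. Their main theorem bounds the estimation error by means of convex hulls of sparse vectors, Gaussian widths and Gordon's escape theorem. In this paper, we prove that theorem without these tools, under the same hypotheses and with bounds that are at least as good. The argument rests on Kashin's comparison of the $\ell_1$- and $\ell_2$-norms on the column space of the design. We derive this comparison from the volumes of two balls, and one triangle inequality extends it to every $m$. A brief proof of the accompanying theorem on recovering the correspondence is included.
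\end{abstract}

\section{Introduction}

Regression is often carried out on data obtained by linking files. If the identifiers used for linkage are ambiguous or erroneous, a response can be attached to the predictors of another unit, and a few such mismatches can ruin a least squares fit. \citet{SBL}, henceforth SBL, study this problem for $n$ observations, $d$ predictors, $m$ responses and at most $k$ mismatches. They first estimate the regression coefficients from a convex program in which mismatches play the role of outliers. They then match each response to its nearest fitted value. Their Theorem~1 controls the error of the first stage even if $k$ is a small constant fraction of $n$. Our purpose is to give a short proof of this result.

\medskip
\noindent\emph{Related Work.} Identifiability and the limits of permutation recovery for a scalar response are treated in \citet{UHV} and \citet{PWC}. Sparse permutations are considered for $m=1$ in \citet{SB}, and SBL extend that analysis. Their proof vectorizes the problem, places the normalized error in a multiple of the convex hull of group-sparse vectors, and reduces to a single column. It then combines a Gaussian width estimate with the escape theorem of \citet{Gordon}. For $m=1$, \citet{DT} obtain a faster rate for the regression coefficients when $k\log n\lesssim n$, using Gaussian comparison inequalities and peeling.

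The ideas we use come from a different line of work. \citet{Kashin} showed that the $\ell_1$- and $\ell_2$-norms are comparable on random subspaces of proportional dimension, and \citet{Szarek} found a proof by volumes. \citet{KT} and \citet{Zhang} deduce sparse recovery from this property. Closest to our argument is \citet{deCastro}, who applies it to the lasso: Step~2 of Appendix~\ref{app:main} is a matrix version of his Theorem~1.1, with the constants needed here. \citet{DNS} use such properties of the column space to analyze Huber regression with a scalar response and outliers that do not depend on the design. For the null space property, a passage from vectors to row-sparse matrices is given in \citet{LL}.

\medskip
\noindent\emph{Contributions.} We show that these ideas yield all of Theorem~1 of SBL, including its explicit constants. The bound on the mismatch matrix follows from the optimality conditions, a $\chi^2$ tail bound, and one geometric lemma that is proved in full. We need no vectorization, decomposition into sparse vectors, union bound over supports, Gaussian width, escape theorem, or concentration of random projections. As in SBL, the standard bound on the smallest singular value of a Gaussian matrix is used at the end, to pass to the regression coefficients. No result of SBL is invoked.

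\medskip
\noindent\emph{Outline.} The model and the estimators are recalled in \S\ref{sec:problem}. The results are stated and compared with those of SBL in \S\ref{sec:results}, and \S\ref{sec:conclusion} concludes. Proofs are in the appendices.

\medskip
\noindent\emph{Notation.} The rows and columns of a matrix $A$ are $A_{i,:}$ and $A_{:,j}$. We write $\|A\|_F$, $\|A\|_2$ and $\sigma_{\min}(A)$ for its Frobenius norm, spectral norm and smallest singular value, and put $\|A\|_{2,1}=\sum_i\|A_{i,:}\|_2$. The orthogonal projection on $\range(X)$ is $\PX$, and $\PX^\perp=I_n-\PX$. Maximum and minimum are abbreviated by $\vee$ and $\wedge$.

\section{Problem statement and approach}\label{sec:problem}

\subsection{Setup}

We observe $\x_1,\dots,\x_n\in\R^d$ and $\y_1,\dots,\y_n\in\R^m$. An unknown fixed map $\theta^*:\{1,\dots,n\}\to\{0,1,\dots,n\}$ describes how they belong together:
\[
\y_i=B^{*\top}\x_{\theta^*(i)}+\sigma\eps_i\qquad\text{if }\theta^*(i)\ne0,
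\]
where $B^*\in\R^{d\times m}$ and $\sigma>0$. The responses indexed by $\mathcal N=\{i:\theta^*(i)=0\}$ have no match. Let $X$, $Y$, $E$ have rows $\x_i^\top$, $\y_i^\top$, $\eps_i^\top$. Let $\mathcal S$ be the diagonal matrix with $\mathcal S_{ii}=0$ for $i\in\mathcal N$ and $\mathcal S_{ii}=1$ otherwise. Then
\begin{equation}\label{eq:model}
Y=XB^*+\sqrt n\,\Xi^*+\sigma\mathcal SE,
\end{equation}
where the rows of $\Xi^*$ vanish outside $S_*=\{i:\theta^*(i)\ne i\}$.

\medskip
\noindent\emph{Assumptions.} We work in the setting of SBL.
\begin{itemize}
\item We have $|S_*|\le k$, where $1\le k\le n/2$. The upper bound makes precise their standing assumption $k\ll n$.
\item The matrices $X$ and $E$ are independent and have i.i.d.\ $N(0,1)$ entries.
\end{itemize}

\subsection{Approach}

The first stage computes a minimizer $(\wh B,\wh\Xi)$ of
\begin{equation}\label{eq:estimator}
\frac1{2nm}\|Y-XB-\sqrt n\,\Xi\|_F^2+\lambda\|\Xi\|_{2,1},
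\qquad B\in\R^{d\times m},\ \Xi\in\R^{n\times m}.
\end{equation}
The second stage takes a threshold $\tau>0$, finds an index $\wh\jmath(i)$ minimizing $\|\y_i-\wh B^\top\x_j\|_2$ over $1\le j\le n$, and sets
\begin{equation}\label{eq:matching}
\wh\theta(i)=
\begin{cases}
\wh\jmath(i)&\text{if }\|\y_i-\wh B^\top\x_{\wh\jmath(i)}\|_2\le\tau,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\section{Main results}\label{sec:results}

We begin with the error of the first stage.

\begin{theorem}\label{thm:main}
Suppose that $d<n/4$ and $k\le10^{-6}n$. Let $(\wh B,\wh\Xi)$ minimize \eqref{eq:estimator} with $\lambda\ge2\lambda_0$, where
\[
\lambda_0=\frac{\mu_{n,d}\,\sigma}{\sqrt{nm}}\Big(1+\sqrt{\frac{4\log n}m}\Big),
\qquad
\mu_{n,d}=\Big(\frac{n-d}n+\sqrt{\frac{24\log n}n}\Big)\wedge1.
\]
Then, with probability at least $1-1/n-e^{-n/60}$,
\begin{equation}\label{eq:Xi}
\frac{\|\wh\Xi-\Xi^*\|_F}{\sqrt m}\le18\big(\lambda+\tfrac43\lambda_0\big)\sqrt{mk}.
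\end{equation}
Moreover, with $L=d\vee\log n$ and with probability at least $1-2e^{-L/2}$,
\begin{equation}\label{eq:B}
\frac{\|\wh B-B^*\|_F}{\sqrt m}\le
\frac1{1-\sqrt{\frac{(4d)\vee\log n}n}}
\Bigg(\sigma\sqrt{\frac{5L}n}+\frac{\|\wh\Xi-\Xi^*\|_F}{\sqrt m}\Bigg).
\end{equation}
\end{theorem}

This contains Theorem~1 of SBL. That theorem asserts that for each $\varepsilon\in(0,1/3)$ there are $c_\varepsilon,c_\varepsilon'>0$ such that $k\le c_\varepsilon n/\log(n/k)$ implies
\begin{equation}\label{eq:SBL}
\frac{\|\wh\Xi-\Xi^*\|_F}{\sqrt m}\le
2\varepsilon^{-2}\,\lambda\,\frac{\lambda+\lambda_0}{\lambda-\lambda_0}\,\sqrt{mk}
\end{equation}
with probability at least $1-2/n-3.5e^{-c_\varepsilon'n}$. Take $c_\varepsilon=10^{-6}\log2$ and $c_\varepsilon'=1/60$. Since $\log(n/k)\ge\log2$, their condition on $k$ implies ours. Also, \eqref{eq:Xi} implies \eqref{eq:SBL}, because
\[
2\varepsilon^{-2}>18\qquad\text{and}\qquad
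\lambda\,\frac{\lambda+\lambda_0}{\lambda-\lambda_0}\ge\lambda+2\lambda_0.
\]
Their second assertion is \eqref{eq:B} with a larger failure probability. Their denominator contains the expression $4d\vee\log n$, and \eqref{eq:B} is the stronger of its two possible readings.

The difficulty in Theorem~\ref{thm:main} is that the quadratic term in \eqref{eq:estimator} cannot detect a change in $\Xi$ that is offset by a change in $XB$. The penalty forces $\|\wh\Xi-\Xi^*\|_{2,1}\le6\sqrt k\,\|\wh\Xi-\Xi^*\|_F$. The next lemma shows that for matrices of the form $XB$, the ratio of these two norms is of order $\sqrt n$. Hence the error cannot be close to such a matrix.

\begin{lemma}\label{lem:kashin}
If $d\le n/4$, then with probability at least $1-e^{-n/60}$,
\[
\|U\|_F\le\frac4{\sqrt n}\,\|U\|_{2,1}
\qquad\text{for every matrix $U$ with columns in $\range(X)$.}
\]
\end{lemma}

It matters that the lemma concerns $\range(X)$ and not the set of nearly sparse vectors. Every column of $XB$ lies in $\range(X)$, so the lemma reduces at once to $m=1$. In contrast, the normalized columns of a nearly row-sparse matrix need not be nearly sparse: consider the two columns $(1,0,\dots,0)^\top$ and $n^{-1}(1,\dots,1)^\top$. The reduction to one column in the arXiv version of SBL requires an additional argument for this reason.

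\subsection*{Restoring Correspondence}

For completeness we also treat the second stage. Let $B^*\ne0$, put $\SNR=\|B^*\|_F^2/(\sigma^2m)$, and define
\[
\gamma=\min_{i<j}\frac{\|B^{*\top}(\x_i-\x_j)\|_2}{\|B^*\|_F},
\qquad
\gamma_0=\min_{i\in\mathcal N,\ 1\le j\le n}\frac{\|\y_i-B^{*\top}\x_j\|_2}{\|B^*\|_F},
\]
with $\gamma_0=\infty$ if $\mathcal N=\emptyset$.

\begin{theorem}\label{thm:matching}
Let $\wh\theta$ be given by \eqref{eq:matching} for an arbitrary estimator $\wh B$ and
\[
\tau>\tau_0:=\sigma\big(\sqrt m+2\sqrt{\log n}\big)+\|\wh B-B^*\|_2\max_j\|\x_j\|_2.
\]
Put $\mathcal A=\{(\gamma\wedge\gamma_0)^2\,\SNR\ge4\tau^2/(\sigma^2m)\}$. Then $\p(\mathcal A\cap\{\wh\theta\ne\theta^*\})\le1/n$.

In the opposite direction, suppose that $\mathcal N=\emptyset$ and $\wh B=B^*$.
\begin{itemize}
\item For a universal $c>0$, the condition $\SNR<c\log(n)/m$ implies $\p(\wh\theta\ne\theta^*)\ge1/3$.
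\item Conditional on $\gamma^2\,\SNR<1/(25m)$, we have $\wh\theta\ne\theta^*$ with probability at least $1/3$.
\end{itemize}
\end{theorem}

The event $\mathcal B$ in Theorem~2 of SBL requires, among other things, the inequality in $\mathcal A$ with $36$ in place of $4$. Thus $\mathcal B\subseteq\mathcal A$, and their conclusion $\p(\wh\theta=\theta^*\mid\mathcal B)\ge1-\p(\mathcal B^c)-1/n$ follows. The two bullets give their two converse statements.

\section{Conclusion}\label{sec:conclusion}

We have derived the error bounds of SBL from a comparison of two norms on the column space of the design. The number of responses enters this comparison only through the triangle inequality. The proof of Theorem~\ref{thm:main} uses nothing about $\Xi^*$ except the number of its non-zero rows, so it also covers contaminations chosen after seeing $X$ and $E$. The constant $10^{-6}$ stands in for a constant that SBL leave unspecified. We have not optimized it, and it is far below the mismatch fractions that the estimator tolerates in their experiments.

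\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put
\[
\Delta=\sqrt n(\wh\Xi-\Xi^*),\qquad Z=\PX^\perp\Delta,\qquad
t=\lambda m\sqrt n,\qquad \nu=\sigma\big(\sqrt m+2\sqrt{\log n}\big).
\]
Since $\lambda_0m\sqrt n=\mu_{n,d}\,\nu$ and $\mu_{n,d}\ge3/4$, we have
\begin{equation}\label{eq:nu}
\nu\le\tfrac43\lambda_0m\sqrt n\le\tfrac23t.
\end{equation}
The optimality conditions for \eqref{eq:estimator} state that the residual $R=Y-X\wh B-\sqrt n\,\wh\Xi$ satisfies
\begin{equation}\label{eq:KKT}
\PX R=0,\qquad\|R_{i,:}\|_2\le t,\qquad
\langle R_{i,:},\wh\Xi_{i,:}\rangle=t\|\wh\Xi_{i,:}\|_2\qquad(1\le i\le n).
\end{equation}

\noindent(I) \emph{Bound on $\|\wh\Xi-\Xi^*\|_F$.}

\smallskip
\noindent Given $X$, each row of $W=\sigma\PX^\perp\mathcal SE$ is a centered Gaussian vector with covariance at most $\sigma^2I_m$. By \eqref{eq:max} in Appendix~\ref{app:aux}, $\max_i\|W_{i,:}\|_2\le\nu$ with probability at least $1-1/n$. We work on the intersection of this event with that of Lemma~\ref{lem:kashin}.

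\smallskip
\noindent\emph{Step 1.} By \eqref{eq:model} and \eqref{eq:KKT}, $R=\PX^\perp R=W-Z$. For $i\notin S_*$ we have $\Delta_{i,:}=\sqrt n\,\wh\Xi_{i,:}$, and so $\langle R_{i,:},\Delta_{i,:}\rangle=t\|\Delta_{i,:}\|_2$. Therefore
\[
\|Z\|_F^2=\sum_{i=1}^n\langle W_{i,:}-R_{i,:},\Delta_{i,:}\rangle
\le(t+\nu)\sum_{i\in S_*}\|\Delta_{i,:}\|_2-(t-\nu)\sum_{i\notin S_*}\|\Delta_{i,:}\|_2.
\]
The sum over $S_*$ is at most $\sqrt k\,\|\Delta\|_F$, and $t+\nu\le5(t-\nu)$ by \eqref{eq:nu}. Hence
\begin{equation}\label{eq:basic}
\|Z\|_F^2\le(t+\nu)\sqrt k\,\|\Delta\|_F
\qquad\text{and}\qquad
\|\Delta\|_{2,1}\le6\sqrt k\,\|\Delta\|_F.
\end{equation}

\noindent\emph{Step 2.} Apply Lemma~\ref{lem:kashin} to $\PX\Delta=\Delta-Z$. Using \eqref{eq:basic}, $\sqrt{k/n}\le10^{-3}$ and $\|Z\|_{2,1}\le\sqrt n\,\|Z\|_F$, we get
\[
\|\PX\Delta\|_F\le\frac4{\sqrt n}\big(\|\Delta\|_{2,1}+\|Z\|_{2,1}\big)\le0.024\,\|\Delta\|_F+4\|Z\|_F.
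\]
By the triangle inequality in $\R^2$,
\[
\|\Delta\|_F=\big(\|\PX\Delta\|_F^2+\|Z\|_F^2\big)^{1/2}\le0.024\,\|\Delta\|_F+\sqrt{17}\,\|Z\|_F.
\]
Since $17/0.976^2<18$, this and \eqref{eq:basic} give
\begin{equation}\label{eq:angle}
\|\Delta\|_F^2\le18\|Z\|_F^2\le18(t+\nu)\sqrt k\,\|\Delta\|_F.
\end{equation}
Thus $\|\Delta\|_F\le18(t+\nu)\sqrt k$. Dividing by $\sqrt{nm}$ and using \eqref{eq:nu} proves \eqref{eq:Xi}.

\medskip
\noindent(II) \emph{Bound on $\|\wh B-B^*\|_F$.}

\smallskip
\noindent Note that $n\ge10^6k\ge10^6$, so $4L<n$. The equation $\PX R=0$ reads
\[
X(\wh B-B^*)=\sigma\PX\mathcal SE-\PX\Delta.
\]
Apply Lemma~\ref{lem:chi}, given $X$, with $r=dm$ and $x=3mL/4$, and Lemma~\ref{lem:smin} with $s=\sqrt L$. Outside an event of probability $e^{-3L/4}+e^{-L/2}$,
\[
\|\PX\mathcal SE\|_F^2\le\big(\tfrac52+\sqrt3\big)mL\le4.5\,mL
\qquad\text{and}\qquad
\sigma_{\min}(X)\ge\sqrt n-2\sqrt L,
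\]
and consequently
\begin{equation}\label{eq:Bpre}
\frac{\|\wh B-B^*\|_F}{\sqrt m}\le\frac1{1-\sqrt{4L/n}}
\Bigg(\sigma\sqrt{\frac{4.5L}n}+\frac{\|\PX\Delta\|_F}{\sqrt{nm}}\Bigg).
\end{equation}
If $d\ge\log n$, this gives \eqref{eq:B}, because $\|\PX\Delta\|_F\le\|\Delta\|_F$.

If $d<\log n$, we also intersect with the event in (I), on which $\|\PX\Delta\|_F^2\le\frac{17}{18}\|\Delta\|_F^2$ by \eqref{eq:angle}. We have $4.5\le\frac{17}{18}\cdot5$ and $1-\sqrt{4L/n}>0.99>\sqrt{17/18}$. So \eqref{eq:Bpre} gives \eqref{eq:B}, even with its prefactor replaced by $1$. The failure probability is at most $n^{-3/4}+n^{-1/2}+n^{-1}+e^{-n/60}\le2n^{-1/2}=2e^{-L/2}$. \qed

\section{Proof of Lemma~\ref{lem:kashin}}

For a single column we use the standard net form of the volume argument of \citet{Szarek}. Almost surely, $Q=X(X^\top X)^{-1/2}$ is an isometry from $\R^d$ onto $\range(X)$. For a fixed unit vector $w$, rotation invariance shows that $Qw$ is uniform on the unit sphere of $\R^n$. The segments joining $0$ to the unit vectors $u$ with $\|u\|_1\le\sqrt n/3$ lie in the $\ell_1$-ball of radius $\sqrt n/3$. Dividing the volume of this ball by that of the Euclidean unit ball gives
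\[
\p\big(\|Qw\|_1\le\sqrt n/3\big)\le
\frac{(2\sqrt n/3)^n/n!}{\pi^{n/2}/\Gamma(n/2+1)}\le\Big(\frac{2e}{9\pi}\Big)^{n/2},
\]
since $\Gamma(n/2+1)/n!\le(e/(2n))^{n/2}$ by Stirling's formula.

A maximal $\frac1{12}$-separated subset of the unit sphere of $\R^d$ is a $\frac1{12}$-net. It has at most $25^d\le5^{n/2}$ points, because the open balls of radius $\frac1{24}$ around them are disjoint and lie in a ball of radius $\frac{25}{24}$. So, outside an event of probability $(10e/(9\pi))^{n/2}\le e^{-n/60}$, every net point $w'$ has $\|Qw'\|_1>\sqrt n/3$. For any unit vector $w$ and a nearest net point $w'$, it follows that
\[
\|Qw\|_1\ge\|Qw'\|_1-\sqrt n\,\|w-w'\|_2\ge\frac{\sqrt n}3-\frac{\sqrt n}{12}=\frac{\sqrt n}4.
\]
Thus $\|u\|_1\ge\frac{\sqrt n}4\|u\|_2$ for all $u\in\range(X)$.

Now let $U$ have columns in $\range(X)$, and let $|U_{i,:}|$ be the vector of absolute values of its $i$-th row. By the triangle inequality,
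\[
\|U\|_{2,1}\ge\Big\|\sum_i|U_{i,:}|\Big\|_2
=\Big(\sum_j\|U_{:,j}\|_1^2\Big)^{1/2}\ge\frac{\sqrt n}4\,\|U\|_F.
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:matching}}

By \eqref{eq:max}, $\max_i\|\eps_i\|_2\le\sqrt m+2\sqrt{\log n}$ with probability at least $1-1/n$. Suppose that this event and $\mathcal A$ both occur. If $j=\theta^*(i)\ne0$, then $\|\y_i-\wh B^\top\x_j\|_2\le\tau_0<\tau$. For every other pair $(i,j)$, the triangle inequality gives
\[
\|\y_i-\wh B^\top\x_j\|_2\ge(\gamma\wedge\gamma_0)\|B^*\|_F-\tau_0\ge2\tau-\tau_0>\tau.
\]
Hence $\wh\theta=\theta^*$.

For the converse statements we follow the idea of SBL. For each $i$, choose a competitor $j(i)\ne\theta^*(i)$, which may depend on $X$, and put
\[
v_i=B^{*\top}(\x_{j(i)}-\x_{\theta^*(i)}),\qquad g_i=\langle\eps_i,v_i\rangle/\|v_i\|_2.
\]
Given $X$, the $g_i$ are i.i.d.\ $N(0,1)$, so they are independent of $X$. If $2\sigma g_i>\|v_i\|_2$ for some $i$, then $\|\sigma\eps_i-v_i\|_2<\|\sigma\eps_i\|_2$. The competitor then beats the true match, and $\wh\theta\ne\theta^*$.

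For the first bullet, choose the $j(i)$ deterministically and let $I$ maximize $g_i$. The median of $g_I$ is positive for $n\ge2$ and is asymptotic to $\sqrt{2\log n}$. So $\p(g_I>c_0\sqrt{\log n})\ge1/2$ for a universal $c_0>0$. As $I$ is independent of $X$, we have $\mathbf E\|v_I\|_2^2=2\|B^*\|_F^2$. By Markov's inequality, $\|v_I\|_2^2\le12\sigma^2m\,\SNR$ with probability at least $5/6$. Both events occur with probability at least $1/3$, and for $c=c_0^2/3$ they imply $2\sigma g_I>\|v_I\|_2$.

For the second bullet, the pair of indices attaining $\gamma$ is almost surely unique. By exchangeability of the $\x_i$, it is uniformly distributed given $\gamma$. At most $k\le n/2$ indices lie outside the image of $\theta^*$. So with conditional probability at least $3/4$, the pair has the form $\{\theta^*(i),j\}$ for some $i$, and we take $j(i)=j$. Then $\|v_i\|_2=\sigma\gamma\sqrt{m\,\SNR}<\sigma/5$, and $g_i>0.1$ forces $\wh\theta\ne\theta^*$. A standard normal variable exceeds $0.1$ with probability more than $0.46$, and $\frac34\cdot0.46>\frac13$. \qed

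\section{Auxiliary Results}\label{app:aux}

The proofs use the following two standard Gaussian tail bounds.

\begin{lemmaApp}[{\citealp[Lemma~1]{LM}}]\label{lem:chi}
Let $g$ be a centered Gaussian vector whose covariance matrix has rank at most $r$ and eigenvalues at most $1$. Then $\p(\|g\|_2^2>r+2\sqrt{rx}+2x)\le e^{-x}$ for all $x>0$.
\end{lemmaApp}

For $n$ such vectors with $r=m$, the choice $x=2\log n$ and a union bound give
\begin{equation}\label{eq:max}
\p\Big(\max_{1\le i\le n}\|g_i\|_2>\sqrt m+2\sqrt{\log n}\Big)\le\frac1n.
\end{equation}

\begin{lemmaApp}[{\citealp[Theorem~II.13]{DS}}]\label{lem:smin}
If $X\in\R^{n\times d}$ with $d\le n$ has i.i.d.\ $N(0,1)$ entries, then $\p(\sigma_{\min}(X)<\sqrt n-\sqrt d-s)\le e^{-s^2/2}$ for all $s>0$.
\end{lemmaApp}

\end{document}
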